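# Coded Caching with Heterogeneous Cache Sizes and Content Sizes: Order Optimality under a Common Popularity Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal expected traffic volume of coded caching within an absolute constant factor, for arbitrary cache sizes and arbitrary content sizes. Users request independently, from distributions that may differ but rank the contents in the same order. The comparison is with all schemes, coded placement included, at the same cache sizes and with no additive term.

## I. Introduction

Coded caching [2], [3] fills the users' caches in advance so that one broadcast can serve many different requests. Wang, Li, Tian and Liu [1] studied users with unequal caches. For contents of one size and worst-case requests, they showed that zero-padded coded delivery is within a constant factor of the optimum. They left open what happens when nonuniform popularity and unequal caches occur together, and what the average performance is.

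These questions raise three difficulties. First, what lower bound should be used? Pooling a set of caches, as in a cut-set argument, can lose an unbounded factor. Second, which user should store which content? A content worth keeping in full in a large cache may be worth only a coded share in a medium one, and nothing in a small one. Third, how can a multiplicative gap hold at every cache size? The optimum tends to zero as the caches fill up, so the converse cannot waste any fixed fraction of the memory.

This paper answers both questions of [1], and also allows unequal content sizes and unequal popularities. Suppose that requests are independent and that all users rank the contents in the same order. For every cache set $\mathcal M$, in the usual limit of large contents, we prove

$$R^*(\mathcal M)\le R_o(\mathcal M)\le 2^{14}R^*(\mathcal M).$$

Here $R^*$ is the least expected traffic volume of any scheme. The quantity $R_o$ is the value of an explicit linear program of polynomial size, and it is achieved with uncoded placement. The hypothesis covers every common popularity distribution. It also covers users who have their own Zipf exponents, catalogue lengths and activity levels along a common list.

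The constant is large and has not been optimized. Its significance is that it depends on none of the cache sizes, content sizes or popularities, nor on the numbers of users and contents.

The proof puts a price on each user's memory and separates a nested family of contents that are stored locally. One converse accounts for this storage with coefficient exactly one. A second converse bounds all remaining costs in terms of the memory left over.

Section II gives the model, and Section III reviews earlier work and the obstacles. Section IV presents the bounds, the scheme and the main theorem. Section V proves that theorem, and Section VI concludes.

## II. Model and Problem Statement

### A. Service Model

A server reaches $K$ users over an error-free shared link. It holds independent, uniformly distributed contents $W_1,\dots,W_N$. Content $n$ has $F_nB$ bits, where $F_n>0$ and $B\to\infty$. All sizes and entropies are measured in units of $B$.

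In the placement phase, user $k$ stores an arbitrary function $Z_k$ of the library, of size at most $M_k+o(1)$. The cache set is $\mathcal M=(M_1,\dots,M_K)$, with $M_k\ge0$.

In the delivery phase, user $k$ requests content $n$ with probability $p_{kn}$ and is idle with probability $1-\sum_np_{kn}$, independently of the other users. Given the request vector $d$, the server broadcasts a signal $X_d$ of size $R_d$. For every $d$ of positive probability, each requesting user must recover its content from $(d,X_d,Z_k)$ with vanishing error probability.

### B. Problem Statement

**Definition 1** (Optimal traffic volume). The pair $(\mathcal M,R)$ is achievable if some sequence of schemes has $\limsup_B\mathbb E[R_d]\le R$. The infimum of such $R$ is $R^*(\mathcal M)$.

**Definition 2** (Common ranking). The popularities have a common ranking if the contents can be numbered so that $p_{k1}\ge\dots\ge p_{kN}$ for every $k$. No relation between this order and the sizes $F_n$ is required.

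**Definition 3** (Order optimality [1]). A scheme is order optimal for a class of systems if its traffic volume at $\mathcal M$ is at most $C\,R^*(\mathcal M)$, with one constant $C$ for all systems in the class and all $\mathcal M$.

We write $[n]=\{1,\dots,n\}$, $W^{n}=(W_1,\dots,W_n)$ and $F(D)=\sum_{n\in D}F_n$. Given prices $\lambda_k>0$, the total price of a set $U$ of users is $\lambda(U)=\sum_{k\in U}\lambda_k$.

## III. Preliminary and Motivation

### A. Related Works

For equal caches and equal contents, the worst-case optimum and the average under uniform popularity are known within a factor 2.00884 [4].

A first line of work admits one kind of heterogeneity. Nonuniform popularity with equal caches is treated in [5]–[7], and [7] obtains a constant gap for any common distribution. Unequal content sizes with equal caches are treated in the worst case in [8], [9]. Unequal caches with equal contents are treated in the worst case in [1], [10].

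A second line combines several kinds. Optimization frameworks covering popularity, content sizes and cache sizes appear in [11], [12]. Lower bounds under uncoded placement for equal caches appear in [13]. The fully heterogeneous problem is solved exactly for two users and two contents in [14]. We know of no published constant gap for the combined problem with general $K$ and $N$.

Our scheme uses content grouping [5], user grouping [1] and the standard device of cutting unequal contents into slices. Our converses start from the sequential decoding bound of [4, Lemma 2]. Comparing priced costs with no loss on the priced resource follows the Lagrangian multiplier preserving method of Jain and Vazirani [15].

The building block is the following known result.

**Lemma 1** (Decentralized coded caching [3]). Consider $N'$ contents of equal size, and let each user store $\ell>0$ contents' worth of uncoded bits. Then any requests of any number of users can be served with at most $N'/\ell$ contents' worth of traffic.

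### B. Motivation

**Example 1** (Pooling fails). Take $4^K$ unit contents. User $k$ requests uniformly among the first $4^k$ and has $M_k=4^{k-1}$.

Suppose that a set of users with largest member $m$ pools its caches for one delivery, as in [16]. It can store the first $4^{m-1}$ contents, after which only user $m$ can miss. So this argument never gives a bound above 1.

Now let users decode in order. Count user $k$ only if its request lies in $(4^{k-1},4^k]$, and give it $Z_1,\dots,Z_k$ and the first $4^{k-1}$ contents. Inequality (3) below yields

$$R^*\ge\sum_k4^{-k}\Big(3\cdot4^{k-1}-\sum_{j\le k}M_j\Big)\ge\frac{5K}{12}.$$

**Example 2** (Memory must be counted exactly). One user requests uniformly among $N$ unit contents and has $M_1=N-1$. Then $R^*=1/N$. A bound that allows an additive constant, or overestimates the cache by a fixed factor, says nothing about the ratio to $R^*$ when $N$ is large.

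A converse must therefore add the contributions of many scales while counting locally stored data exactly.

## IV. Fundamental Bound and Implementation Scheme

### A. Information-Theoretical Lower Bound

Fix an achievable pair $(\mathcal M,R)$. Pass to a subsequence along which all normalized joint entropies converge, conditioning on any shared randomness. The limits obey the Shannon inequalities. By Fano's inequality, $H(W_{d_k}\mid X_d,Z_k)=0$ for each requesting user.

Given sets $D_k\subseteq[N]$ and prices $\lambda_k>0$, put

$$\delta_k=H(W_{D_k}\mid Z_k),\qquad e_k=H(Z_k\mid W_{D_k}),\qquad \bar e=\sum_k\lambda_ke_k.$$

Thus $\delta_k$ is what cache $k$ lacks of $D_k$, and $e_k$ is what it holds beyond $D_k$. They satisfy

$$F(D_k)+e_k=H(Z_k)+\delta_k\le M_k+\delta_k.\tag{1}$$

Let $A_1,A_2,\dots$ be collections of variables such that $A_{i+1}$ contains $A_i$ and $W_{n_i}$. For any variable $U$, the chain rule gives

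$$\sum_iI(U;W_{n_i}\mid A_i)\le H(U\mid A_1).\tag{2}$$

If each $A_i$ contains the cache of a user who requests $n_i$, then taking $U=X_d$ gives

$$\sum_iH(W_{n_i}\mid A_i)\le R_d.\tag{3}$$

Both bounds below use the following experiment. Fix any numbering of the contents and numbers $0\le y_{kn}\le p_{kn}$. A user $k$ who requests $n$ *marks* its request with probability $y_{kn}/p_{kn}$. Put $s_k=n$ if it does so, and $s_k=\infty$ if it marks nothing. The $s_k$ are independent, and $\Pr(s_k=n)=y_{kn}$.

Call user $j$ *closed* at step $n$ if $D_j\subseteq[n-1]$, and *open* otherwise. Let $V_n$ be the set of users that are closed at $n$ and have $s_j<n$. These sets increase with $n$. Hence (2) gives, for every outcome, every user $j$ and every variable $U$,

$$\sum_{n:\ j\text{ closed at }n}I\big(W_n;Z_j\mid W^{n-1},Z_{V_n\cap[j-1]},U\big)\le e_j.\tag{4}$$

**Theorem 1** (Bound for locally stored contents). Let $D_k=[r_k]$ with $r_k\ge0$, and suppose that $p_{kn}\ge\lambda_k$ for $n\in D_k$. Suppose also that, for some $\eta<1$,

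$$r\cdot\lambda(\{k:r_k\ge r\})\le\eta\quad\text{for all real }r>0.\tag{5}$$

Then

$$\sum_k\lambda_kF(D_k)+(1-\eta)\bar e\le\sum_k\lambda_kM_k+\frac{R}{1-\eta}.\tag{6}$$

*Proof.* Take $y_{kn}=\lambda_k$ for $n\in D_k$, and zero otherwise. For $n\le r_k$, say that $k$ *wins* step $n$ if $s_k=n$ and no other user $j$ open at $n$ has $s_j\le n$.

Each step has at most one winner. The winner of a step belongs to $V_{n'}$ at every later step $n'$ that has a winner, since otherwise it would be open and would prevent that win. So (3) applies to the won steps, with conditioning $(W^{n-1},Z_{V_n},Z_k)$.

By (5), user $k$ wins step $n$ with probability at least $(1-\eta)\lambda_k$. This event depends only on open users, so it is independent of $V_n$. Therefore

$$R\ge(1-\eta)\sum_k\lambda_k\,\mathbb E\sum_{n\le r_k}H(W_n\mid W^{n-1},Z_{V_n},Z_k).$$

The inner sum equals

$$\delta_k-\sum_{n\le r_k}I(W_n;Z_{V_n}\mid W^{n-1},Z_k).$$

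Expand each mutual information over the members of $V_n$ and apply (4) with $U=Z_k$. The inner sum is then at least $\delta_k-\sum_{j\in V_{r_k}}e_j$.

User $j$ lies in $V_{r_k}$ with probability $\lambda_jr_j$ if $r_j<r_k$, and never otherwise. Using (5) again,

$$\frac R{1-\eta}\ge\sum_k\lambda_k\delta_k-\sum_j\lambda_je_j\,r_j\,\lambda(\{k:r_k>r_j\})\ge\sum_k\lambda_k\delta_k-\eta\bar e.$$

Combining this with (1) proves (6). ∎

**Theorem 2** (Bound for the remaining requests). Let the sets $D_k$ and the numbering be arbitrary. Let $0\le y_{kn}\le p_{kn}$, with $y_{kn}=0$ for $n\in D_k$, and put $b_n=\sum_ky_{kn}$. Suppose that there are $t_n\ge0$ and $\alpha,\beta,\eta\ge0$ such that, for all $k$ and $n$:

- (a) $y_{kn}\le\alpha\lambda_k$ and $\sum_{m<n}y_{km}\le\lambda_kt_n$;
- (b) $b_n\le\beta/\max(1,t_n)$;
- (c) $t_n\cdot\lambda(\{j:j\text{ open at }n\})\le\eta$.

Then

$$\Big(1-\eta-\frac\beta2\Big)\sum_nF_nb_n\le R+(\alpha+\beta+\alpha\eta)\,\bar e.\tag{7}$$

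*Proof.* Now say that $k$ wins step $n$ if $s_k=n$, no $j<k$ has $s_j=n$, and no user $j$ open at $n$ has $s_j<n$. As before, each winner lies in $V_{n'}$ at all later won steps $n'$, so (3) applies with conditioning $(W^{n-1},Z_{V_n},Z_k)$.

By (a) and (c), user $k$ wins with probability at least $y_{kn}(1-\eta-\sum_{j<k}y_{jn})$. Summing over $k$, step $n$ has a winner with probability at least $b_n(1-\eta-\beta/2)$.

Let $V_n^k=V_n\setminus\{k\}$. This set is independent of $s_k$ and equals $V_n$ when $s_k=n$. Define

$$L_n=\mathbb E\,I(W_n;Z_{V_n}\mid W^{n-1}),\qquad \xi_{kn}=\mathbb E\,I(W_n;Z_k\mid W^{n-1},Z_{V_n^k}).$$

When $k$ wins step $n$, its term in (3) is

$$F_n-I(W_n;Z_{V_n^k}\mid W^{n-1})-I(W_n;Z_k\mid W^{n-1},Z_{V_n^k}).$$

We subtract the two mutual informations on the larger event $s_k=n$. The first has expectation at most $L_n$, so

$$R\ge\Big(1-\eta-\frac\beta2\Big)\sum_nF_nb_n-\sum_nb_nL_n-\sum_{k,n}y_{kn}\xi_{kn}.\tag{8}$$

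By (2), $\sum_n\xi_{kn}\le H(Z_k)$. Also,

$$\xi_{kn}\ge F_n-L_n-H(W_n\mid W^{n-1},Z_k),$$

and the last entropies sum to at most $\delta_k$ over $n\in D_k$. With the identity in (1), this gives

$$\sum_{n\notin D_k}\xi_{kn}\le e_k+\sum_{n\in D_k}L_n.$$

The two subtracted sums in (8) therefore total at most

$$\alpha\bar e+\sum_n\big(b_n+\alpha\lambda(\{k:n\in D_k\})\big)L_n.\tag{9}$$

To bound $L_n$, put $\zeta_{jn}=\mathbb E\,I(W_n;Z_j\mid W^{n-1},Z_{V_n\cap[j-1]})$. The event $j\in V_n$ is independent of $V_n\cap[j-1]$. The chain rule and (a) thus give

$$L_n=\sum_j\Pr(j\in V_n)\,\zeta_{jn}\le t_n\sum_{j\text{ closed at }n}\lambda_j\zeta_{jn}.$$

A user with $n\in D_k$ is open at $n$. So by (b) and (c), $t_n$ times the coefficient of $L_n$ in (9) is at most $\beta+\alpha\eta$. Now (4) bounds (9) by $(\alpha+\beta+\alpha\eta)\bar e$. ∎

**Insight on the lower bound.** Theorem 1 has the same coefficient on the stored data $F(D_k)$ as on the memory $M_k$, as Example 2 requires. It also leaves a surplus $(1-\eta)\bar e$. Theorem 2 charges only $\bar e$, so this surplus can pay for it. Both theorems sum over all scales, as Example 1 requires.

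### B. Coded Caching Scheme

The scheme has *levels* $\ell=1,2,4,\dots$ and a broadcast level $0$. Sums over $\ell$ exclude level 0. A *design* consists of nonnegative numbers $a_{n0},a_{n\ell},h_{k\ell},x_{kn},u_{kn}$, finitely many of them nonzero, such that for all $k,n$

$$a_{n0}+\sum_\ell a_{n\ell}\le F_n,\qquad a_{n0}+\sum_\ell\min(a_{n\ell},h_{k\ell})+x_{kn}+u_{kn}\ge F_n.\tag{10}$$

Its memory use and traffic volume are

$$m_k=\sum_nx_{kn}+\sum_\ell\ell\,h_{k\ell},\qquad \rho=\sum_n\Big(a_{n0}+\sum_\ell\frac{a_{n\ell}}\ell\Big)+\sum_{k,n}p_{kn}u_{kn}.$$

We call $a_{n0}+\sum_\ell\min(a_{n\ell},h_{k\ell})$ the *coverage* of content $n$ for user $k$.

> **Algorithm 1.** Caching by levels.
>
> *Placement phase.*
> 1. Take disjoint segments of lengths $a_{n0},a_{n1},a_{n2},a_{n4},\dots$ from content $n$.
> 2. For each level $\ell\ge1$, align its segments at their starts. Cut them into slices at all positions $a_{n\ell}$ and $h_{k\ell}$.
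> 3. For each slice, run the placement of Lemma 1 with parameter $\ell$. Use the contents whose segments extend through the slice, and the users whose depth $h_{k\ell}$ does.
> 4. User $k$ also stores up to $x_{kn}$ of the uncovered bits of content $n$.
>
> *Delivery phase.*
> 1. Broadcast all level-0 segments.
> 2. Run the delivery of Lemma 1 in every slice, for those of its users whose requested content is present in it.
> 3. Unicast to each user the bits it still lacks.

**Theorem 3** (Traffic–memory trade-off). Let $R_o(\mathcal M)$ be the least $\rho$ among designs with $m_k\le M_k$ for all $k$. Then $R_o(\mathcal M)$ is achievable with uncoded placement. It is the value of a linear program with $O(KN\log 2N)$ variables and constraints.

*Proof.* A slice of width $\Delta$ containing $N'$ contents costs each of its users at most $\ell\Delta$ memory, and costs at most $N'\Delta/\ell$ traffic. Summed over slices, level $\ell$ uses at most $\ell h_{k\ell}$ memory and $\sum_na_{n\ell}/\ell$ traffic. It supplies $\min(a_{n\ell},h_{k\ell})$ of content $n$ to user $k$. By (10), at most $u_{kn}$ remains to be unicast.

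A level $\ell\ge N$ can be removed by adding $\min(a_{n\ell},h_{k\ell})$ to $x_{kn}$, which costs user $k$ at most $Nh_{k\ell}\le\ell h_{k\ell}$. So $O(\log2N)$ levels suffice. Each minimum in (10) is linearized by one auxiliary variable. ∎

The next lemma is how we will build designs. An *offer* is a triple $(n,g,t)$ with $0\le g\le F_n$ and $t>0$.

**Lemma 2** (Realizing offers). Consider finitely many offers, and nonincreasing functions $\theta_k:(0,\infty)\to[0,\infty)$ of bounded support. There are $a$ and $h$ satisfying the first constraint in (10), and

$$\sum_\ell\ell h_{k\ell}\le\frac18\int_1^\infty\theta_k,\qquad \sum_n\Big(a_{n0}+\sum_\ell\frac{a_{n\ell}}\ell\Big)\le32\sum_{(n,g,t)}\frac g{\max(1,t)}.$$

For every offer $(n,g,t)$ and every user $k$, the coverage of $n$ is at least $\min(g,\theta_k(t))$.

*Proof.* Put $\ell(t)=0$ for $t\le32$. Otherwise let $\ell(t)$ be the power of two in $[t/32,t/16)$. The offer $(n,g,t)$ proposes level $\ell(t)$ for the initial part of content $n$ of length $g$. Assign each bit to the lowest level proposed for it, if any. A bit in that offer then costs at most $\min(1,32/t)$ in traffic, which gives the second inequality.

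Put $h_{k\ell}=\theta_k(16\ell)$. Then $\ell h_{k\ell}\le\frac18\int_{8\ell}^{16\ell}\theta_k$, which gives the first inequality.

The levels up to $\ell(t)$ hold at least $g$ of content $n$, and $h_{k\ell}\ge\theta_k(t)$ for $1\le\ell\le\ell(t)$. This proves the coverage claim. ∎

### C. Order Optimality Analysis

**Theorem 4** (Order optimality). Suppose that requests are independent and the popularities have a common ranking. For all $K$ and $N$, all content sizes and all cache sets,

$$R^*(\mathcal M)\le R_o(\mathcal M)\le2^{14}R^*(\mathcal M).$$

In particular, this holds whenever the users share one popularity distribution.

The theorem follows from a priced version, which is proved in Section V.

**Lemma 3** (Priced comparison). Under the hypotheses of Theorem 4, for all prices $\lambda_k>0$ there is a design such that every achievable $(\mathcal M,R)$ satisfies

$$2^{-12}\rho+\sum_k\lambda_km_k\le4R+\sum_k\lambda_kM_k.$$

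*Proof of Theorem 4.* The left inequality is Theorem 3. By linear programming duality, there are $\mu_k\ge0$ such that every design satisfies

$$R_o(\mathcal M)\le\rho+\sum_k\mu_k(m_k-M_k).$$

Use the design of Lemma 3 for $\lambda_k=2^{-12}(\mu_k+\varepsilon)$. This gives $R_o(\mathcal M)\le2^{14}R+\varepsilon\sum_kM_k$. Let $\varepsilon\downarrow0$ and $R\downarrow R^*(\mathcal M)$. ∎

**Corollary 1** (Several approximate rankings). Suppose that the users form $G$ groups. Within each group, suppose that $p'_{kn}\le p_{kn}\le\kappa p'_{kn}$ for some commonly ranked $p'$ and a fixed $\kappa\ge1$. Running an optimal design separately in each group gives traffic volume at most $2^{14}\kappa G\,R^*(\mathcal M)$.

*Proof.* Lowering request probabilities cannot increase $R^*$, because the server can invent requests for idle users. Hence each group's optimum under $p'$ is at most $R^*(\mathcal M)$. Replacing $p'$ by $p$ multiplies the traffic volume of a design by at most $\kappa$. Apply Theorem 4 to each group. ∎

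## V. Theoretical Analysis

We prove Lemma 3. Fix the prices and put $\omega=1/16$.

### A. Kept Contents

The *head* of user $k$ is $P_k=\{n:p_{kn}\ge\lambda_k\}$, and its *tail* is the complement. The heads are initial segments of the common ranking. This is our only use of that hypothesis.

Put $\Lambda(n)=\lambda(\{k:n\in P_k\})$, which is nonincreasing along the ranking. For $q\in\{2^j:j\in\mathbb Z\}$, define the block

$$B_q=\{n:\ \omega\le q\Lambda(n)<2\omega\}.$$

The blocks partition the contents with $\Lambda(n)>0$. Since the heads are nested, the users whose heads meet $B_q$ have total price less than $2\omega/q$.

List each block by decreasing content size, and let $i(n)$ be the position of $n$ in its list. Call $n\in B_q$ *kept* if $i(n)\le q$, and *rejected* otherwise. Blocks with $q<1$ have no kept contents.

Let $D_k$ be the set of kept contents in $P_k$, and put $r_k=|D_k|$. Give the contents distinct labels $T_n\in[N]$, starting with the kept contents in ranking order. Then $D_k=\{n:T_n\le r_k\}$.

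Suppose that a kept content $n\in B_q$ has label $r$. The kept contents before it lie in blocks $B_{q'}$ with $1\le q'\le q$, so $r<2q$. Consequently

$$r\cdot\lambda(\{k:r_k\ge r\})=r\Lambda(n)<4\omega=\tfrac14.$$

For integers $r$ exceeding the number of kept contents, the left side is zero. Rounding a real $r$ upward shows that (5) holds with $\eta=1/4$. Theorem 1 gives

$$\sum_k\lambda_kF(D_k)\le\sum_k\lambda_kM_k+\tfrac43R-\tfrac34\bar e.\tag{11}$$

From now on, $\bar e$ refers to these sets $D_k$.

### B. Rejected Contents

For a rejected $n\in B_q$, put $\tau_n=\max(1,\sqrt{q\,i(n)})$, and note that $\tau_n\ge q$. Define

$$Y_1=\frac\omega2\sum_{n\text{ rejected}}\frac{F_n}{\tau_n}.$$

**Lemma 4.** $\ \frac{31}{32}Y_1\le R+\frac{17}{16}\bar e$.

*Proof.* Lay the users along $[0,\infty)$ in order of decreasing head size, giving user $k$ an interval of length $\lambda_k$. The users with $n\in P_k$ then fill exactly $[0,\Lambda(n))$.

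Let $\lambda_{kq}$ be the length of the part of user $k$'s interval that lies in $[\omega/(2q),\omega/q)$. These ranges are disjoint, so $\sum_q\lambda_{kq}\le\lambda_k$. If $B_q$ is nonempty, then $\sum_k\lambda_{kq}=\omega/(2q)$, and $\lambda_{kq}>0$ implies $B_q\subseteq P_k$.

For rejected $n\in B_q$, set $y_{kn}=\lambda_{kq}\,q/\tau_n$. Set all other $y_{kn}$ to zero. Then $y_{kn}\le\min(\lambda_k,p_{kn})$, and $b_n=\omega/(2\tau_n)$ for rejected $n$. For every $t>0$,

$$\sum_{n:\ \tau_n\le t}y_{kn}\le\sum_q\lambda_{kq}\sum_{1\le i\le t^2/q}\sqrt{q/i}\le2\lambda_kt.$$

Number the kept contents first, with $t_n=0$. Follow them by the rejected contents in order of increasing $\tau_n$, with $t_n=2\tau_n$. Put the other contents last, with $t_n=\max_k1/\lambda_k$.

No user is open after the kept contents. Theorem 2 therefore applies with $\alpha=1$, $\beta=1/16$ and $\eta=0$. ∎

We now make offers that serve the rejected contents. If $q\ge1$ and $B_q$ has a rejected content, let $f_q$ be the largest size of such a content. Otherwise put $f_q=0$. When $f_q>0$, the block has exactly $q$ kept contents, each of size at least $f_q$. Let $S=\omega\sum_qf_q$.

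Offer $(n,F_n,\tau_n)$ for each rejected $n$, and $(n,f_q,q)$ for each kept $n\in B_q$. The second kind of offer moves a thin part of each kept content into the coded delivery. The memory this saves will pay for the first few rejected contents. These offers satisfy

$$\sum\frac g{\max(1,t)}=\sum_qf_q+\sum_{n\text{ rejected}}\frac{F_n}{\tau_n}=16(S+2Y_1).\tag{12}$$

Define

$$\phi_q(t)=\max\{F_n:\ n\in B_q\text{ rejected},\ \tau_n\ge t\},$$

where an empty maximum is zero. If $q\ge1$, then $\phi_q=f_q$ on $(0,q]$.

The range $t>\max(1,q)$ is tiled by the intervals $(\sqrt{q(i-1)},\sqrt{qi}\,]$ with $i>\max(q,1/q)$. On such an interval, $\phi_q$ is the size of the $i$th content of $B_q$, or zero if there is none. Since $i\ge2$, the interval has length

$$\frac q{\sqrt{q(i-1)}+\sqrt{qi}}\le\frac{0.6\,q}{\sqrt{qi}}.$$

It follows that

$$\int_1^\infty\phi_q\le qf_q+0.6\,q\sum_{n\in B_q\text{ rejected}}\frac{F_n}{\tau_n}.$$

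Let $\theta_k^{\rm head}$ be the sum of $\phi_q$ over the blocks that meet $P_k$. The users meeting $B_q$ have total price less than $2\omega/q$, so

$$\sum_k\lambda_k\int_1^\infty\theta_k^{\rm head}\le2S+2.4\,Y_1.\tag{13}$$

### C. Tail Requests

Put $\alpha=2^{-12}$ and $\beta=1/16$. Let $c_{kn}=\alpha p_{kn}$ for $n\notin P_k$, and $c_{kn}=0$ for $n\in P_k$. Then $c_{kn}\le\alpha\lambda_k$. A fixed point will supply both the marking probabilities and the offers.

**Lemma 5** (Equilibrium). There are $t_n\in(0,T_n]$ and $y_{kn}$ with the following properties, where $b_n=\sum_ky_{kn}$.

1. For each $k$, the vector $(y_{kn})_n$ maximizes $\sum_nF_ny_{kn}$ subject to $0\le y_{kn}\le c_{kn}$ and
$$\sum_{m:\ t_m\le t_n}y_{km}\le\lambda_kt_n\quad\text{for all }n.$$
2. We have $b_n\le\beta/\max(1,t_n)$, with equality if $t_n<T_n$.

*Proof.* The last constraints in property 1 are equivalent to

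$$\sum_{n\in A}y_{kn}\le\lambda_k\max_{n\in A}t_n\quad\text{for all nonempty }A\subseteq[N].$$

The feasible set is thus a nonempty polytope with a fixed constraint matrix and a right-hand side continuous in $t$. Such a polytope varies continuously with $t$. Its set of maximizers is therefore nonempty and convex, and has a closed graph.

Consider pairs $(t,y)$ with $0\le t_n\le T_n$ and $0\le y_{kn}\le c_{kn}$. Replace each user's vector by its set of maximizers at $t$. Replace $t_n$ by the point of $[0,T_n]$ nearest to

$$t_n+\frac\beta{\max(1,t_n)}-b_n.$$

This correspondence maps a compact convex set to itself, has a closed graph, and has nonempty convex values. By Kakutani's theorem [17], it has a fixed point.

At a fixed point, $t_n=0$ would force $b_n=0$, and the new $t_n$ would then be positive. So $t_n>0$. The fixed point equation for $t_n$ now gives property 2. ∎

Put $Y_2=\sum_nF_nb_n$, and number the contents by nondecreasing $t_n$. Conditions (a) and (b) of Theorem 2 hold.

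If user $k$ is open at $n$, then some $m\in D_k$ comes no earlier than $n$, so $t_n\le t_m\le T_m\le r_k$. By (5), condition (c) holds with $\eta=1/4$. Hence

$$\tfrac{23}{32}Y_2\le R+\big(\tfrac1{16}+\tfrac54\,2^{-12}\big)\bar e.\tag{14}$$

Next take optimal dual multipliers $\nu_{kn}\ge0$ for the constraints $\sum_{m:\,t_m\le t_n}y_{km}\le\lambda_kt_n$ of user $k$'s program. Define

$$\theta_k^{\rm tail}(t)=\sum_{n:\ t_n\ge t}\nu_{kn},\qquad \Theta=\sum_k\lambda_k\int_0^\infty\theta_k^{\rm tail}=\sum_{k,n}\lambda_kt_n\nu_{kn}.$$

For $n\notin P_k$, set $u_{kn}=(F_n-\theta_k^{\rm tail}(t_n))^+$. For $n\in P_k$, set $u_{kn}=0$. Strong duality, summed over the users, reads

$$Y_2=\Theta+\alpha\sum_{k,n}p_{kn}u_{kn}.\tag{15}$$

In particular, $\Theta\le Y_2$.

Offer $(n,F_n,t_n)$ whenever $t_n<T_n$. By property 2, these offers satisfy

$$\sum\frac g{\max(1,t)}\le16\,Y_2.\tag{16}$$

If instead $t_n=T_n$, each user with $n\notin P_k$ stores $x_{kn}=\min(F_n,\theta_k^{\rm tail}(T_n))$. The labels $T_n$ are distinct positive integers and $\theta_k^{\rm tail}$ is nonincreasing. So this storage has total price at most

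$$\sum_k\lambda_k\sum_{r\ge1}\theta_k^{\rm tail}(r)\le\Theta.\tag{17}$$

### D. Proof of Lemma 3

Apply Lemma 2 to all the offers above, with $\theta_k=\theta_k^{\rm head}+\theta_k^{\rm tail}$. For $n\in D_k\cap B_q$, set $x_{kn}=F_n-f_q$. All $x_{kn}$ not yet specified are zero.

The second constraint in (10) holds for every pair $(k,n)$:

- If $n\in P_k$ is rejected, it is fully covered, since $\theta_k(\tau_n)\ge F_n$.
- If $n\in D_k\cap B_q$, its coverage is at least $f_q$, and the rest is stored.
- If $n\notin P_k$, an amount $\min(F_n,\theta_k^{\rm tail}(t_n))$ is covered or stored, and the rest is $u_{kn}$.

We have thus obtained a design, which depends only on the prices, the popularities and the content sizes.

When $f_q>0$, each of the $q$ kept contents of $B_q$ has $\Lambda(n)\ge\omega/q$. The storage of kept contents therefore has price at most $\sum_k\lambda_kF(D_k)-S$. Together with (13), (17) and Lemma 2, this gives

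$$\sum_k\lambda_km_k\le\sum_k\lambda_kF(D_k)-S+\Theta+\tfrac18\big(2S+2.4\,Y_1+\Theta\big).$$

By (12), (15), (16) and Lemma 2,

$$2^{-12}\rho\le\tfrac18\big(S+2Y_1+Y_2\big)+Y_2-\Theta.$$

Add these inequalities. The coefficient of $S$ is negative and $\Theta\le Y_2$, so

$$2^{-12}\rho+\sum_k\lambda_km_k\le\sum_k\lambda_kF(D_k)+0.55\,Y_1+1.25\,Y_2.\tag{18}$$

Lemma 4 and (14) give

$$0.55\,Y_1\le0.57R+0.61\bar e,\qquad 1.25\,Y_2\le1.74R+0.11\bar e.$$

Substitute these bounds and (11) into (18). The coefficient of $\bar e$ is $0.61+0.11-0.75<0$, and the coefficient of $R$ is $\frac43+0.57+1.74<4$. Hence

$$2^{-12}\rho+\sum_k\lambda_km_k\le4R+\sum_k\lambda_kM_k.\qquad∎$$

## VI. Conclusion and Open Problems

For independent requests with a common popularity ranking, one linear program gives the optimal expected traffic volume within an absolute constant, whatever the cache sizes and content sizes. Uncoded placement attains this value, so coded placement can improve it by at most that constant. This settles, at the level of order optimality, the questions of [1] on popularity and on average performance.

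Several problems are not resolved here.

- What is the best constant in Theorem 4? Our dyadic blocks and levels lose several factors that may be avoidable.
- Corollary 1 loses a factor $G$ with $G$ rankings. What is the true dependence on $G$?
- The converses use independence between users. Which correlated request models admit a similar characterization?
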